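# Gradient Estimation at the Optimal Rate for Appointment Scheduling with Time-Dependent No-Shows and Independent Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no-shows depend on the time of day, an appointment schedule affects both the cost of a session and the probability that each patient attends. Homem-de-Mello, Kong, and Godoy-Barba (2022) proved that, for independent continuous service times, the expected cost is differentiable in the interior of the feasible set. They also gave an unbiased gradient estimator with error of order $N^{-1/2}$. We strengthen both results for continuously differentiable show-up functions. First, for integrable service times with any joint distribution, the cost is continuously differentiable on the entire feasible set if no sum of service times has an atom strictly between zero and the session length. This condition is necessary when show-up probabilities lie strictly between 0 and 1. Second, for independent service times with known means and otherwise arbitrary distributions, we give an unbiased estimator of an explicit subgradient, which is the gradient when the distributions are continuous. Its root mean square error is $O(N^{-3/2})$ after $N$ evaluations of the quantile functions. For two or more patients, no procedure that evaluates distribution and quantile functions has a better worst-case exponent. If $N$ counts all arithmetic operations, we obtain error $O(\log N/N)$ for arbitrary independent service times and $O((\log N/N)^{3/2})$ when their densities are bounded.

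**Summary of Contribution:** The paper identifies when the objective of this scheduling problem is smooth and, for independent service times, determines the best worst-case rate for estimating its gradient. The estimator solves a discretized queue exactly and simulates only the discretization error.

**Keywords:** stochastic optimization • decision-dependent uncertainty • appointment scheduling • no-show • gradient estimation

## 1. Introduction

An outpatient clinic chooses appointment times to balance the waiting of its patients against the idle time and overtime of its staff. Two things are unknown when the choice is made: how long each visit will take, and who will come. Attendance varies with the hour of the appointment (Kong et al. 2020), so the schedule changes the distribution under which it is evaluated. The resulting problem is nonconvex.

Homem-de-Mello et al. (2022), henceforth HKG, made this problem accessible to gradient methods. Their Theorem 1 and Proposition 2 establish differentiability at interior schedules when service times are independent and continuous. Their Theorem 3 gives an unbiased gradient estimator, which converges at the Monte Carlo rate when the variances are finite.

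These results leave two questions. The first concerns the boundary. An interior schedule cannot start at time zero or book two patients together, yet with a constant show-up probability it is always optimal to start at time zero. The second concerns accuracy. At the Monte Carlo rate, each additional digit multiplies the work by 100. The service time distributions are known in this model, so one may hope to do better. The obstacle is that the sample gradient is a discontinuous function of all the service times.

Our approach has two parts. We first derive a gradient formula that is valid on the boundary. We then write each of its terms as the expected reward of a monotone one-dimensional Markov chain. We round each chain to finitely many states, solve the rounded chain exactly, and correct for the rounding by simulation. Monotonicity makes every simulated correction small with probability one.

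The contributions are the following. Throughout, the show-up function is continuously differentiable.

- We prove continuous differentiability on the closed feasible set, allowing dependent service times. Our condition on atoms is necessary and sufficient when show-up probabilities are strictly between 0 and 1 (Theorem 1).
- For independent service times with known means, we give unbiased estimators with the rates in Table 1 (Theorem 4). They apply at every feasible schedule, and their constants are polynomial in the number of patients. Finite variances can replace known means (Remark 3).
- We prove that the exponent $3/2$ is optimal for two or more patients, even among biased procedures and for bounded densities (Theorem 5).
- For independent service times with known means and bounded densities, and a show-up function with Lipschitz derivative, we find an $\varepsilon$-stationary schedule in $O(\varepsilon^{-8/3}\log(1/\varepsilon))$ operations (Proposition 6).

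**Table 1.** Root Mean Square Error for a Budget $N$ and a Fixed Number of Patients

| Independent service times | $N$ counts | HKG | This paper |
|---|---|---|---|
| Arbitrary | Quantile evaluations | $N^{-1/2}$ | $N^{-3/2}$ (optimal) |
| Arbitrary | All operations | $N^{-1/2}$ | $\log N/N$ |
| Bounded densities | All operations | $N^{-1/2}$ | $(\log N/N)^{3/2}$ (optimal up to the logarithm) |

*Note.* The HKG rate requires an interior schedule and continuous distributions with finite variances.

## 2. Literature Review

Denton and Gupta (2003) study appointment scheduling as a stochastic linear program. In a related model without no-shows, Homem-de-Mello et al. (1999) prove differentiability for continuous service times. Begen et al. (2012) describe subgradients of the classical objective and use them to bound sample sizes. Exact recursions for the cost are available for exponential service times (Hassin and Mendel 2008) and for integer-valued ones (Begen and Queyranne 2011, De Vuyst et al. 2014). We use recursions of the latter kind for our rounded chains.

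Time-dependent attendance is treated by Kong et al. (2020) in a distributionally robust model, and by Khalilpourazari and Hashemi Doulabi (2026) through integer programming on a time grid. HKG is the closest work to ours, and we know of no later improvement of its differentiability theorem or its estimation rate. Liu et al. (2026) give zeroth-order methods for general decision-dependent problems in which the distribution is unknown.

### 2.1. Gradient Estimation and Rates of Convergence

The HKG estimator combines a pathwise derivative with a likelihood ratio, a combination discussed by L'Ecuyer (1990). Our gradient formula replaces the likelihood ratio with a weak derivative (Pflug 1996). Averaging independent samples of either formula gives the rate $N^{-1/2}$.

Faster rates are known in related settings. For one-dimensional Markov chains satisfying additional conditions, L'Ecuyer et al. (2008) prove a root mean square error of order $N^{-3/4}$ for array randomized quasi-Monte Carlo. Ho and Owen (2026) review the rates known for that method. He (2019) obtains $N^{-1+\epsilon}$ for conditional quasi-Monte Carlo when conditioning makes the integrand sufficiently smooth. Novak (1992) shows that $N^{-3/2}$ is the optimal randomized rate for integrating a bounded monotone function of one variable. Theorem 4 attains that exponent, in evaluations, for a queue driven by any number of independent inputs.

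Several of our tools are classical. Integrating an approximation exactly and sampling the remainder goes back to Bakhvalov (1959), as does the random-sign method in our lower bound. Henderson and Glynn (2002) use approximate solutions of Markov models to reduce variance, and Halman et al. (2009) compress monotone functions in dynamic programs. What we add is the reduction of the gradient to monotone chains, and a way of sampling the rounding error that bounds each correction without smoothness assumptions.

## 3. The Model

### 3.1. Problem Description

We use the model of HKG. One provider sees $n$ patients in a fixed order during a session $[0,T]$. A patient booked at time $t$ attends with probability $p(t)$ and, in that case, is punctual. Waiting by attending patients, idle time, and overtime cost $c_w$, $c_I$, and $c_o$ per unit of time. These rates are nonnegative, and $c_o+c_I>0$.

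### 3.2. Problem Formulation

A schedule is a point $x=(x_0,\dots,x_{n-1})$ of the simplex
$$\mathcal X=\{x\ge 0:\ x_0+\dots+x_{n-1}\le T\}.$$
Put $x_n=T-\sum_{k<n}x_k$ and $r_i=x_0+\dots+x_{i-1}$. Patient $i$ is booked at time $r_i$, and $r_{n+1}=T$. Let $A_i\in\{0,1\}$ indicate attendance, and let $U_i\ge0$ be the service time.

**Assumption 1.** *The function $p:[0,T]\to[0,1]$ is continuously differentiable. The $A_i$ are independent of each other and of $U=(U_1,\dots,U_n)$. The means $\mu_i=\mathbb E U_i$ are finite.*

The waiting times satisfy
$$W_1=0,\qquad Z_i=W_i+A_iU_i,\qquad W_{i+1}=(Z_i-x_i)^+,\quad i=1,\dots,n. \tag{1}$$
The overtime is $W_{n+1}$. The total idle time is $x_0+\sum_i(x_i-Z_i)^+=T+W_{n+1}-\sum_iA_iU_i$. Hence the total cost is
$$TC(x,A,U)=c_w\sum_{i=1}^nA_iW_i+(c_o+c_I)W_{n+1}+c_I\Big(T-\sum_{i=1}^nA_iU_i\Big). \tag{2}$$

Set $c_j=c_w$ for $2\le j\le n$, $c_{n+1}=c_o+c_I$, and $C=\sum_{j=2}^{n+1}c_j$. Let $\Phi(x,q)$ be the expected cost when the attendance probabilities are an arbitrary vector $q\in[0,1]^n$, and put $q_{n+1}=1$. Because $A_j$ is independent of $W_j$,
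$$\Phi(x,q)=\sum_{j=2}^{n+1}c_jq_j\,\mathbb EW_j+c_I\Big(T-\sum_{i=1}^nq_i\mu_i\Big). \tag{3}$$
The objective is $f(x)=\Phi(x,q(x))$, where $q_i(x)=p(r_i)$. Conditioning on $A$ in (2) shows that $\Phi$ is a polynomial in $q$ that is affine in each $q_i$. Its coefficients are Lipschitz in $x$.

We call $f$ *differentiable* at $x\in\mathcal X$, with gradient $v$, if $f(y)=f(x)+\langle v,y-x\rangle+o(\|y-x\|)$ as $y\to x$ within $\mathcal X$. The vector $v$ is unique because $\mathcal X$ is convex and has interior points.

## 4. Gradient Estimation

### 4.1. Differentiability on the Closed Simplex

Fix $x$ and let $q=q(x)$. Let $q^{i,1}$ and $q^{i,0}$ be $q$ with its $i$th entry replaced by 1 and by 0. Put $a_0=0$ and, for $i=1,\dots,n$,
$$a_i=\sum_{j=i+1}^{n+1}c_jq_j\,\mathbb P(W_{i+1}>0,\dots,W_j>0),\qquad b_i=\Phi(x,q^{i,1})-\Phi(x,q^{i,0}). \tag{4}$$
Thus $a_i$ measures the benefit of lengthening slot $i$, and $b_i=\partial\Phi/\partial q_i$. Define
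$$g_k(x)=a_n-a_k+\sum_{i=k+1}^np'(r_i)\,b_i,\qquad k=0,\dots,n-1. \tag{5}$$
A *subset sum* is a variable $\sum_{i\in J}U_i$ with $\emptyset\ne J\subseteq\{1,\dots,n\}$.

**Theorem 1.** *Suppose that Assumption 1 holds. The joint distribution of $U$ is otherwise arbitrary.*

(i) *For every $x\in\mathcal X$, we have $f(y)\ge f(x)+\langle g(x),y-x\rangle+o(\|y-x\|)$ as $y\to x$ in $\mathcal X$. That is, $g(x)$ is a Fréchet subgradient. In particular, it is the gradient at every interior point where $f$ is differentiable.*

(ii) *If no subset sum has an atom in $(0,T)$, then $f$ is continuously differentiable on all of $\mathcal X$. If none has an atom at $T$ either, then $\nabla f=g$ on $\mathcal X$.*

(iii) *If $0<p<1$ on $[0,T]$ and some subset sum has an atom in $(0,T)$, then $f$ fails to be differentiable at some point of $\mathcal X$.*

**Proof.** Draw $A$ with probabilities $q=q(x)$, and keep it fixed while the schedule $y$ varies. Put $\zeta_k(y)=r_k(y)-\sum_{l<k}A_lU_l$. Unrolling (1) gives
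$$W_j(y)=\max_{k\le j}\zeta_k(y)-\zeta_j(y).$$
Let $\kappa_j$ be any measurable choice of an index attaining this maximum at $y=x$. Define $g^\kappa$ by (5), with $a_i$ replaced by $\sum_{j>i}c_jq_j\mathbb P(\kappa_j\le i)$. The largest maximizer is the last index $k\le j$ with $W_k=0$, so that choice gives $g^\kappa=g$.

For any choice of $\kappa_j$,
$$W_j(y)-W_j(x)=\Big[\max_{k\le j}\zeta_k(y)-\zeta_{\kappa_j}(y)\Big]-\sum_{i=\kappa_j}^{j-1}(y_i-x_i),$$
and $y_n-x_n=-\sum_{k<n}(y_k-x_k)$. Substituting in (3) gives an expression for $\Phi(y,q(x))-\Phi(x,q(x))$. The polynomial form of $\Phi$ also gives
$$\Phi(y,q(y))-\Phi(y,q(x))=\sum_ib_i\,\big(q_i(y)-q_i(x)\big)+O(\|y-x\|^2).$$
Adding the two expressions and expanding $p$, we obtain
$$f(y)-f(x)-\langle g^\kappa,y-x\rangle=\Gamma(y)+o(\|y-x\|), \tag{6}$$
where
$$\Gamma(y)=\sum_{j=2}^{n+1}c_jq_j\,\mathbb E\Big[\max_{k\le j}\zeta_k(y)-\zeta_{\kappa_j}(y)\Big]\ge0.$$
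This proves (i).

We turn to (ii). If $k<m$ are both maximizers at $x$, then $r_m-r_k=\sum_{k\le l<m}A_lU_l$. For almost every $U$, and simultaneously for all $2^n$ values of $A$, the hypothesis forces $r_m-r_k\in\{0,T\}$. Among the maximizers with the earliest appointment time, let $\kappa=\kappa_j$ be the largest index. Any other maximizer $k$ is of one of two kinds.

- It has $k<\kappa$ and $r_k=r_\kappa$. Then $\zeta_\kappa(y)-\zeta_k(y)=r_\kappa(y)-r_k(y)\ge0$ for all $y\in\mathcal X$.
- It has $r_k=T$, and $r_\kappa=0$. Then $\zeta_\kappa(y)-\zeta_k(y)=r_\kappa(y)+T-r_k(y)\ge0$ for all $y\in\mathcal X$, and $r_k(y)>r_\kappa(y)$ near $x$.

Indices that are not maximizers at $x$ remain strictly below the maximum near $x$. Hence our rule selects the same index $\kappa$ at all feasible $y$ in a neighborhood of $x$, which may depend on $U$.

Each integrand in $\Gamma$ therefore vanishes near $x$. It is also at most $2\max_k|r_k(y)-r_k(x)|$. Dominated convergence gives $\Gamma(y)=o(\|y-x\|)$, so $\nabla f(x)=g^\kappa$.

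For each fixed value of $A$, local constancy and dominated convergence show that the conditional probability of $\{\kappa_j\le i\}$ is continuous in the schedule. The probabilities of the values of $A$, the $b_i$, and $p'$ are continuous as well. Thus $\nabla f$ is continuous. If no subset sum has an atom at $T$, maximizers of the second kind occur with probability zero. Then $\kappa_j$ is almost surely the largest maximizer, and $g^\kappa=g$.

For (iii), let $\sum_{i\in J}U_i$ have an atom at $t\in(0,T)$. Let $y^s$ book every patient at time $T-t+s$, and take $x=y^0$ with the largest-maximizer rule. With positive probability, exactly the patients in $J$ attend and their service times add up to $t$. On that event, $\kappa_{n+1}=n+1$ and $\zeta_1(y^s)-\zeta_{n+1}(y^s)=s$. So $\Gamma(y^s)\ge cs$ for small $s>0$ and some $c>0$, while $\Gamma(y^s)\ge0$ for small $s<0$. By (6), $s\mapsto f(y^s)$ has no derivative at zero. □

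**Remark 1.** Independent continuous service times satisfy both hypotheses of (ii), as does any vector $U$ with a joint density. Remark 1 of HKG argues that the restriction to interior points is needed. The kink exhibited there is that of $\max(r_i,r_{i+1})$ at $r_i=r_{i+1}$. It can be detected only by making $x_i$ negative, which leaves the feasible set.

**Remark 2.** Formulas (4) and (5) already give an unbiased Monte Carlo estimator of $g$ for dependent service times. One replaces probabilities with indicators, and $b_i$ with the difference between the sample costs with $A_i=1$ and $A_i=0$. Unlike the likelihood ratio in HKG, this involves no division by $p$ or $1-p$.

### 4.2. Reduction to Monotone Chains

Let $F_i$ and $F_i^{-1}$ be the distribution and quantile functions of $U_i$. The following assumption is in force from now on.

**Assumption 2.** *The service times are independent, their means are known, and $F_i$ and $F_i^{-1}$ can be evaluated.*

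An *evaluation* is one call to some $F_i$ or $F_i^{-1}$. Drawing $U$ by inversion takes $n$ evaluations. An *operation* is an evaluation, a call to $p$ or $p'$, a uniform random draw, or an elementary step of exact real arithmetic.

Let $E=\{-\infty\}\cup[0,\infty]$, with the conventions $0\cdot\infty=0$ and $-\infty+u=-\infty$ for all $u\in[0,\infty]$. A *reward chain with bound $D>0$* is specified by:

- attendance probabilities for $A_1,\dots,A_n$;
- values $e_l\in\{0,-\infty\}$;
- nondecreasing rewards $h_l:E\to[0,\infty)$ that are constant on $(T,\infty]$ and satisfy $\sum_lh_l(\infty)\le D$.

The chain starts at $Y_1=0$ and moves by
$$Y_{l+1}=\phi_l(Y_l+A_lU_l),\qquad \phi_l(z)=\begin{cases}e_l,& z\le x_l,\\ z-x_l,& x_l<z\le T,\\ \infty,& z>T.\end{cases} \tag{7}$$
Its *value* is $\theta=\mathbb E\sum_{l=1}^nh_l(Y_l+A_lU_l)$.

If $Z_l>T$ in (1), then $Z_m>x_m$ for all $m\ge l$. Sending such a state to $\infty$ therefore changes neither $\mathbf 1\{Z_m>x_m\}$ nor $\min(Z_m,x_m)$. This gives two representations.

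First, $a_i$ is the value of a chain with probabilities $q$ and bound $C$. For $l<i$, take $e_l=0$ and $h_l=0$. For $l\ge i$, take $e_l=-\infty$ and $h_l(z)=c_{l+1}q_{l+1}\mathbf 1\{z>x_l\}$. The state $-\infty$ records that the busy period has ended.

Second, (1) implies $W_j=\sum_{l<j}\big(A_lU_l-\min(Z_l,x_l)\big)$. For any $q\in[0,1]^n$, put $\gamma_l=\sum_{j>l}c_jq_j$. Then (3) becomes
$$\Phi(x,q)=c_IT+\sum_{l=1}^n(\gamma_l-c_I)q_l\mu_l-\theta(q). \tag{8}$$
Here $\theta(q)$ is the value of the chain with probabilities $q$, all $e_l=0$, and $h_l(z)=\gamma_l\min(z^+,x_l)$. This chain has bound $CT$.

Applying (8) to each $q^{i,1}$ and $q^{i,0}$, we see that $g(x)$ is a known affine function of the values of $3n$ reward chains.

### 4.3. Sampling the Rounding Error

A *table of accuracy $\eta$* for a reward chain has two parts.

**(T1)** For each $l$, there are numbers $0=v_0\le\dots\le v_m=1$ and $0=t_0\le\dots\le t_m=\infty$ such that $t_{s-1}\le F_l^{-1}\le t_s$ on the cell $(v_{s-1},v_s)$. Each cell either has length at most $\eta$ or satisfies $F_l^{-1}>T$ throughout. The rounded service time $\hat U_l$ equals $t_s$ with probability $v_s-v_{s-1}$.

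**(T2)** There are finitely supported variables $\hat Y_1=0,\hat Y_2,\dots,\hat Y_n$ in $E$ with the following property. Put $Y'_1=0$ and $Y'_{l+1}=\phi_l(\hat Y_l+A_l\hat U_l)$, with the three inputs independent. Then, for every $l\le n$ and every upward-closed set $H\subseteq E$,
$$0\le\mathbb P(\hat Y_l\in H)-\mathbb P(Y'_l\in H)\le\eta.$$

The distributions of $\hat U_l$, $\hat Y_l$, and $Y'_l$ are stored as sorted lists with cumulative probabilities. The *table value* is the finite sum
$$\theta^0=\sum_{l=1}^n\mathbb E\,h_l(\hat Y_l+A_l\hat U_l).$$

**Proposition 2.** *Suppose that a reward chain with bound $D$ has a table of accuracy $\eta$ whose lists have length at most $M$, where $M\ge2$. One can then generate a random variable $\xi$ with*
$$0\le\xi\le2nD\eta,\qquad \mathbb E\xi=\theta^0-\theta,$$
*using one sample of $U$, at most one further quantile evaluation, and $O(n\log M)$ operations.*

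**Proof.** Let $\Psi_l(y,u)$ be the reward collected in stages $l,\dots,n$ when $Y_l=y$ and $U_l$ is replaced by $u$. It is a random function determined by $A_l,\dots,A_n$ and $U_{l+1},\dots,U_n$. It takes values in $[0,D]$, is nondecreasing in both arguments, and is constant in $u$ on $(T,\infty]$. One value of it costs $O(n)$ operations.

In the following expectations, the two arguments are independent of each other and of the function $\Psi_l$. Put $P_l=\mathbb E\Psi_l(Y'_l,U_l)$ and $P_{n+1}=0$, and define
$$d'_l=\mathbb E\Psi_l(\hat Y_l,U_l)-P_l,\qquad d_l=\mathbb E\Psi_l(\hat Y_l,\hat U_l)-\mathbb E\Psi_l(\hat Y_l,U_l).$$
Taking one step of the chain gives
$$P_l+d'_l+d_l=\mathbb E\Psi_l(\hat Y_l,\hat U_l)=\mathbb Eh_l(\hat Y_l+A_l\hat U_l)+P_{l+1}.$$
Because $P_1=\theta$, summing over $l$ yields
$$\theta^0-\theta=\sum_{l=1}^n(d'_l+d_l). \tag{9}$$

Now draw, independently, $A$, $U$, a uniform stage $l\in\{1,\dots,n\}$, and a uniform level $\lambda\in(0,D)$. Averaging $\mathbf 1\{\Psi_l>\lambda\}$ over $\lambda$ gives $\Psi_l/D$.

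*Rounding of the state.* The set $H=\{y:\Psi_l(y,U_l)>\lambda\}$ is upward closed. Bisection in the two stored lists computes
$$\xi_1=\mathbb P(\hat Y_l\in H)-\mathbb P(Y'_l\in H),$$
with $H$ held fixed. By (T2), $\xi_1\in[0,\eta]$. Moreover, $\mathbb E[\xi_1\mid l]=d'_l/D$.

*Rounding of the service time.* Draw $y$ independently from the distribution of $\hat Y_l$, and put $\chi(u)=\mathbf 1\{\Psi_l(y,u)>\lambda\}$. With $\chi$ held fixed, the difference between its means under $\hat U_l$ and under $F_l$ is
$$\sum_{s=1}^m\int_{v_{s-1}}^{v_s}\big[\chi(t_s)-\chi(F_l^{-1}(v))\big]\,dv. \tag{10}$$
Because $\chi$ is a nondecreasing indicator, at most one $s$ has $\chi(t_{s-1})<\chi(t_s)$. By (T1), all other terms of (10) vanish. Find this $s$ by bisection. If it does not exist or its cell is empty, set $\xi_2=0$. Otherwise, draw $V$ uniformly from the cell and set
$$\xi_2=(v_s-v_{s-1})\big[\chi(t_s)-\chi(F_l^{-1}(V))\big].$$
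This is an unbiased estimate of (10), so $\mathbb E[\xi_2\mid l]=d_l/D$. If the cell is longer than $\eta$, then $t_s\ge F_l^{-1}(V)>T$ and the bracket is zero. Hence $\xi_2\in[0,\eta]$ in every case.

By (9), $\xi=nD(\xi_1+\xi_2)$ has the required mean and range. The bisections use $O(\log M)$ values of $\Psi_l$. □

We next build the tables. For $0<\Delta\le T$, define
$$\omega(\Delta)=\max_i\ \sup_{0\le t\le T-\Delta}\mathbb P(t\le U_i\le t+\Delta).$$

**Proposition 3.** *Let $S\ge2$ be an integer. Every reward chain has the following tables, each with lists of length $O(S^2)$.*

(a) *A table of accuracy $1/S$, computed with its value in $O(nS^2\log S)$ operations.*

(b) *A table of accuracy $\omega(T/S)$, computed with its value in $O(nS\log S)$ operations.*

*Each uses at most $nS$ evaluations, and these depend neither on the chain nor on $x$. In (a), only quantiles are evaluated.*

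**Proof.** For (a), take $v_s=s/S$ and $t_s=F_l^{-1}(s/S)$ for $0<s<S$. This gives (T1).

Suppose that $\hat Y_l$ has at most $S$ atoms. Then $\hat Y_l+A_l\hat U_l$ has at most $S(S+1)$ atoms. Enumerate and sort them to obtain the $l$th term of $\theta^0$ and the distribution of $Y'_{l+1}$. Let $\hat Y_{l+1}$ give mass $1/S$ to each of the points
$$y_s=\min\{y:\mathbb P(Y'_{l+1}\le y)\ge s/S\},\qquad s=1,\dots,S.$$
A downward-closed set $B$ contains $y_s$ exactly when $\mathbb P(Y'_{l+1}\in B)\ge s/S$. Thus
$$\mathbb P(\hat Y_{l+1}\in B)=\lfloor S\,\mathbb P(Y'_{l+1}\in B)\rfloor/S.$$
Taking complements gives (T2).

For (b), put $\Delta=T/S$ and $\eta=\omega(\Delta)$. Take $t_s=s\Delta$ and $v_s=F_l(s\Delta)$ for $1\le s\le S$, with $m=S+1$. The first $S$ cells have length at most $\eta$, and $F_l^{-1}>T$ on the last one. So (T1) holds, and every finite atom of $\hat U_l$ has mass at most $\eta$.

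Obtain $\hat Y_{l+1}$ by rounding the finite values of $Y'_{l+1}$ up to multiples of $\Delta$. The finite part of the distribution of $\hat Y_l+\hat U_l$ is a convolution of two vectors of length at most $S+1$. The fast Fourier transform computes it in $O(S\log S)$ operations, and the rest of the stage takes $O(S)$.

We prove (T2) by induction, together with the claim that every atom of $\hat Y_l$ in $(0,\infty)$ has mass at most $\eta$. The claim holds for $l=1$. If it holds for $l$, then for $z\in(0,\infty)$,
$$\mathbb P(\hat Y_l+A_l\hat U_l=z)=\mathbb P(A_l=0)\,\mathbb P(\hat Y_l=z)+\mathbb P(A_l=1)\,\mathbb P(\hat Y_l+\hat U_l=z)\le\eta.$$
By (7), the positive finite atoms of $Y'_{l+1}$ therefore have mass at most $\eta$ and are at least $\Delta$ apart. Rounding moves each of them up by less than $\Delta$ and fixes $0$ and $\pm\infty$. It merges no atoms, which proves the claim for $l+1$. It also carries at most one atom into any given upward-closed set, which proves (T2). □

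### 4.4. The Estimator and Its Optimality

Build a table for each of the $3n$ chains. In one *replication*, draw $U$ once and use it to generate $\theta^0-\xi$ for every chain. Substitute these numbers for the chain values in (4), (5), and (8). Let $G(x)$ be the average of $R$ independent replications, and put
$$K=2nC\Big(1+nT\max_{[0,T]}|p'|\Big).$$

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and let $S\ge2$ and $R\ge1$ be integers. For every $x\in\mathcal X$, the estimator $G(x)$ uses at most $n(S+4R)$ evaluations and satisfies $\mathbb EG(x)=g(x)$. For every component $k$ and every $\tau>0$,*
$$\sqrt{\mathbb E(G_k-g_k)^2}\le\frac{K\eta}{\sqrt R},\qquad \mathbb P\Big(|G_k-g_k|>\tau\frac{K\eta}{\sqrt R}\Big)\le2e^{-\tau^2/2}. \tag{11}$$
*There are two versions.*

(a) *The quantile version has $\eta=1/S$, evaluates only quantiles, and takes $O(n^2(S^2+R)\log S)$ operations.*

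(b) *The lattice version has $\eta=\omega(T/S)$ and takes $O(n^2(S+R)\log S)$ operations.*

**Proof.** Each replication is unbiased by Proposition 2 and linearity. Independence between the chains is not needed.

Component $k$ involves at most two chains with bound $C$, with coefficients $\pm1$. It also involves at most $2n$ chains with bound $CT$, with coefficients of magnitude at most $\max|p'|$. By Proposition 2, one replication of this component lies in a deterministic interval of length at most
$$2n\eta\,\big(2C+2nCT\max|p'|\big)=2K\eta.$$
Its variance is therefore at most $K^2\eta^2$, which gives the first bound in (11). The inequality of Hoeffding (1963) states that an average of $R$ independent variables, each confined to an interval of length $w$, deviates from its mean by more than $t$ with probability at most $2e^{-2Rt^2/w^2}$. This gives the second bound.

The tables share at most $nS$ evaluations. A replication uses $n$ evaluations for $U$ and at most one more per chain. The operation counts follow from Propositions 2 and 3. □

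The rates in Table 1 correspond to three choices of parameters.

- Version (a) with $R=S$ has error at most $KS^{-3/2}$ and uses at most $5nS$ evaluations.
- Version (a) with $R=S^2$ has error at most $KS^{-2}$ and takes $O(n^2S^2\log S)$ operations.
- If the densities are bounded by $\beta$, version (b) with $R=S$ has error at most $K\beta TS^{-3/2}$ and takes $O(n^2S\log S)$ operations.

The first two bounds do not depend on the distributions at all. If the distributions are merely continuous, as in HKG, then $\omega(T/S)\to0$. Version (b) with $R=S$ then has error $o(S^{-1/2})$ in time nearly linear in $S$.

**Remark 3.** The means need not be known if $\sigma^2=\max_i\mathbb EU_i^2$ is finite. They enter (8) affinely, so it suffices to estimate each $\mu_i=\int_0^1F_i^{-1}$ without bias and with error $O(\sigma S^{-3/2})$, using $O(S)$ operations. This preserves the root mean square rates in Table 1, with constants that now depend on $\sigma$.

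We use adaptive stratification in the spirit of Novak (1992). Take an interval of length $\ell$ on which $F_i^{-1}$ increases by $B>0$; if $B=0$, its integral is immediate. Split the interval into $S'$ equal cells with increments $B_s$, and average $\max(1,\lceil S'B_s/B\rceil)$ uniform samples in cell $s$. This costs $O(S')$ operations, and the variance is at most $(\ell/S')^2\sum_sB_sB/S'=\ell^2B^2/S'^3$.

On the interval $(1-2^{1-k},1-2^{-k}]$, Markov's inequality gives $B\le\sigma2^{k/2}$. The choice $S'=\lceil S2^{-k/6}\rceil$ then yields error at most $\sigma2^{-k/4}S^{-3/2}$. Do this for $k\le\lceil3\log_2S\rceil$. The remaining interval has length at most $S^{-3}$, and one sample there contributes variance at most $\sigma^2S^{-3}$. Summing the errors and the costs proves the assertion.

The next result shows that the exponent $3/2$ cannot be improved, even when $p$ is constant.

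**Theorem 5.** *Let $n\ge2$. Fix the costs, the function $p$, and an interior schedule $x$ with $p(r_{n-1})p(r_n)>0$. There are constants $c,\beta>0$ and a vector $\mu$ such that the following holds for every integer $N\ge1$. Let $\mathcal F$ be the class of independent service times with means $\mu$ and densities bounded by $\beta$. Consider any estimator of $\nabla f(x)$, possibly randomized, adaptive, and biased, that makes at most $N$ evaluations in expectation on each member of $\mathcal F$. Then, on some member, one of its components has root mean square error at least $cN^{-3/2}$.*

**Proof.** For $l\le n-2$, let $U_l$ be uniform on $[0,x_l]$. Then $W_{n-1}=0$ and $a_{n-2}=0$. Let $U_{n-1}$ be uniform on $[0,\bar x]$, where $\bar x=x_{n-1}+x_n$. We vary only $F_n$, among distributions with densities. By Theorem 1, $\nabla f=g$, and by (5),
$$g_{n-2}-g_{n-1}=a_{n-1}+p'(r_{n-1})\,b_{n-1}.$$

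Put $X=\min(A_nU_n,x_n)$. The event $\{W_n>0,W_{n+1}>0\}$ equals $\{A_{n-1}=1,\ U_{n-1}>\bar x-X\}$ and has probability $q_{n-1}\mathbb EX/\bar x$. Changing $A_{n-1}$ from 0 to 1 increases $W_{n+1}$ by $(U_{n-1}-\bar x+X)^+$, whose mean is $\mathbb EX^2/(2\bar x)$. The other terms of $a_{n-1}$ and $b_{n-1}$ do not involve $F_n$. Hence
$$g_{n-2}-g_{n-1}=\text{constant}+\frac{c_{n+1}q_n}{\bar x}\int_0^{x_n}\big(q_{n-1}+p'(r_{n-1})t\big)\big(1-F_n(t)\big)\,dt. \tag{12}$$

Choose $t^*\in(0,x_n]$ such that $q_{n-1}+p'(r_{n-1})t\ge q_{n-1}/2$ on $[0,t^*]$. Divide $[0,t^*]$ into $2N$ equal cells, and let $\Lambda_s(t)$ be the distance from $t$ to the complement of cell $s$. For signs $\epsilon_s\in\{-1,1\}$, define
$$F_n(t)=\frac t{2T}+\frac1{4T}\sum_{s=1}^{2N}\epsilon_s\big[\Lambda_s(t)-\Lambda_s(t-T)\big],\qquad 0\le t\le2T.$$
Each such distribution has mean $T$ and density between $1/(4T)$ and $3/(4T)$. Thus $\mu$ and $\beta$ can be chosen independently of $N$ and of the signs.

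Each $\Lambda_s$ has integral $(t^*)^2/(16N^2)$. So (12) equals a constant minus $\sum_s\epsilon_sw_s$, where
$$w_s\ge w:=\frac{c_{n+1}q_{n-1}q_n(t^*)^2}{128\,\bar x\,T\,N^2}.$$

The function $F_n$ is strictly increasing on $[0,2T]$ and equals $t/(2T)$ at the endpoints of all cells and of their translates by $T$. An evaluation of $F_n$ or $F_n^{-1}$ therefore depends on at most one sign, whose index is determined by the argument.

Draw the signs independently and uniformly, and disclose the relevant sign at each evaluation. Given the estimator's random choices and the disclosed signs, the remaining signs are still independent and uniform. In expectation, at least $N$ of them remain. The mean square error in estimating (12), averaged over the signs, is thus at least $Nw^2$. For some choice of signs, one of the components $n-2$ and $n-1$ has root mean square error at least $\sqrt N\,w/2$. This is a positive constant times $N^{-3/2}$. □

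## 5. Algorithms

Theorem 1 allows a projected gradient method to step onto the boundary, and Theorem 4 reduces the cost of each step. Let $\Pi$ be the Euclidean projection onto $\mathcal X$, and let $\mathcal N(x)$ be the normal cone of $\mathcal X$ at $x$. We measure stationarity by $\rho(x)=\operatorname{dist}(-\nabla f(x),\mathcal N(x))$. The method, with step size $1/L$, is as follows.

**Step 0.** Choose $x^0\in\mathcal X$ and integers $m\ge1$ and $S\ge2$.

**Step 1.** For $\nu=0,\dots,m-1$, compute the lattice estimator $G(x^\nu)$ with $R=S$ and fresh random numbers. Set $x^{\nu+1}=\Pi(x^\nu-G(x^\nu)/L)$.

**Step 2.** Return a point $\hat x$ chosen uniformly from $x^1,\dots,x^m$.

**Proposition 6.** *Suppose that Assumptions 1 and 2 hold, that the service times have densities bounded by $\beta$, and that $p'$ is Lipschitz. Then $\nabla f$ is Lipschitz on $\mathcal X$. If $L>0$ is a Lipschitz constant for it, then*
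$$\mathbb E\rho(\hat x)^2\le\frac{32L\,(f(x^0)-\min_{\mathcal X} f)}m+\frac{34\,nK^2\beta^2T^2}{S^3}.$$
*For a fixed instance, $\mathbb E\rho(\hat x)^2\le\varepsilon^2$ is therefore achieved in $O(\varepsilon^{-8/3}\log(1/\varepsilon))$ operations.*

**Proof.** By Theorem 1, $\nabla f=g$. The terms $p'(r_i)b_i$ are Lipschitz, and so are the probabilities of the values of $A$. It remains to show that $\mathbb P(W_{i+1}>0,\dots,W_j>0\mid A)$ is Lipschitz in $x$.

This probability is zero if none of the first $i$ patients attends. Otherwise, let $l\le i$ be the last of them who attends. The event is then $\{U_l>\Theta(x)\}$, where
$$\Theta(x)=\max_{i<k\le j}\Big(r_k-r_l-\sum_{l<s<k}A_sU_s\Big)-W_l.$$
The threshold $\Theta(x)$ is independent of $U_l$ and is Lipschitz in $x$ with a deterministic constant. Because $F_l$ is Lipschitz, so is $1-\mathbb E[F_l(\Theta(x))\mid A]$.

The rest is the standard projected gradient argument (see Ghadimi et al. 2016). Consider one step from $x$ to $y$, and put $d=y-x$ and $e=G(x)-g(x)$. The projection satisfies $-G(x)-Ld\in\mathcal N(y)$, so $\langle G(x),d\rangle\le-L\|d\|^2$. Hence
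$$f(y)-f(x)\le-\frac L2\|d\|^2+\|e\|\,\|d\|\le-\frac L4\|d\|^2+\frac{\|e\|^2}L.$$
Also, $\rho(y)\le\|g(y)-G(x)-Ld\|\le2L\|d\|+\|e\|$. Combining the two bounds gives
$$\rho(y)^2\le8L^2\|d\|^2+2\|e\|^2\le32L\,(f(x)-f(y))+34\|e\|^2.$$
Average over the steps and apply (11) with $\eta\le\beta T/S$. Finally, take $m$ of order $\varepsilon^{-2}$ and $S$ of order $\varepsilon^{-2/3}$. □

With a Monte Carlo estimator of bounded variance, the same argument requires order $\varepsilon^{-2}$ samples per step and $\varepsilon^{-4}$ in total.

## 6. Conclusions

For a continuously differentiable show-up function, the boundary of the feasible set is no obstacle to smoothness. Only atoms of sums of service times can create kinks. When the service times are independent with known means, the gradient, or a subgradient at kinks, can be estimated without bias at the rate $N^{-3/2}$ in the number of evaluations. For two or more patients, this rate is optimal in the worst case.

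The results have limits. The faster rates use independence and access to the distributions; for dependent service times we have only the Monte Carlo estimator of Remark 2. We do not claim that the dependence of $K$ on $n$ is optimal, and we have not tested the method numerically. Proposition 6 concerns stationarity and gives no guarantee of global optimality. Finally, when all operations are counted and the densities may be unbounded, we do not know the best exponent, which lies between $1$ and $3/2$.
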